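# Prefix Collisions: Exact Sign Recovery on Hard-Label Networks and Its Critical Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2026, Tang *et al.* proposed *eSOE+Alignment* for recovering neuron signs of hard-label (S1) ReLU networks. At equal widths, one transition point supplies only half of the required equations. Their method therefore walks along the decision boundary to collect *compatible* transition points, and removes the remaining unknowns by voting. Its correctness is conditional on the votes and on a rank assumption.

We ask how much rank can be gained from compatible points that cost no queries, namely the *collisions* of the layers already recovered. For Gaussian layers of width $n$, the answer changes sharply at depth $K^*=\log_{4/3}\log n$. Up to depth $K^*-O(1)$, collisions restore the full rank, and linear programming finds them. The signs of the next layer then follow exactly from one transition point and $n-1$ binary searches, with no randomness assumed in that layer or any later one. From depth $K^*+O(1)$ on, collisions of bounded norm reach no inactive neuron. Behind both facts is a doubly exponential law: the largest fraction of layer $l$ that such a collision can switch is $\exp(-\Theta((4/3)^l))$.

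## 1 Introduction

Cryptanalytic extraction recovers the parameters of a ReLU network from queries. At CRYPTO 2020, Carlini, Jagielski and Mironov [4] split the work on each layer into *signature recovery*, which finds each weight vector up to a scalar, and *sign recovery*. For sufficiently contractive networks, they obtained the signs by computing preimages of chosen hidden vectors. At EUROCRYPT 2024, Canales-Martínez *et al.* [1] introduced the exact *System of Equations* (*SOE*) method, again for contractive networks, and the statistical *Neuron Wiggle* method. At EUROCRYPT 2026, Liu *et al.* [11] combined the two and stacked equations from several inputs.

**Hard-label extraction.** At EUROCRYPT 2025, Carlini *et al.* [3] recovered signs from labels by the statistical method now called *Future Toggle*. Canales-Martínez and Santos [2] adapted *SOE* to labels. In 2026, Tang *et al.* [14] and Ito, Miura and Todo [8] obtained better votes from the angles between signatures and decision-boundary normals. Tang *et al.* also fed their votes into a stacked linear system, which gives *eSOE+Alignment*.

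**Compatible Points and Their Limitations.** All equations in the stacked system must have the same unknowns. They must therefore come from transition points between the same two classes, with the same activation states from the target layer on. In [14] these points are found by querying the oracle, and nothing is proved about the rank they supply.

Some compatible points need no queries. If the recovered layers map $x'$ and $x$ to the same vector, then no later layer can tell them apart. Yet the attacker may control different directions at $x'$ than at $x$. This suggests a question: *do the collisions of the recovered layers supply the missing half of the equations?*

**Our Contributions.** We answer this question when the $K$ recovered layers have width $n$ and Kaiming-distributed weights. Put
$$K^*=\frac{\log\log n}{\log(4/3)}.$$

1. **Control of Every Coordinate (Theorem 1).** Let $K\le K^*-O(1)$, which includes every fixed depth. Then each inactive neuron of layer $K$ is critical at some collision, and the attacker can raise its output while keeping the rest of the layer's output fixed.
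2. **Exact Sign Recovery without Votes (Theorem 2).** In this range, *Collision SOE* recovers all signs of layer $K+1$ with $n-1$ binary searches. It uses no dual points or boundary walks, and it applies to the last hidden layer too.
3. **A Matching Limit (Theorem 3).** From layer $K^*+O(1)$ on, all bounded collisions of a fixed input have the same activation states as that input. This locates the critical depth up to an additive constant.

To our knowledge, Theorem 2 is the first proof that an *SOE* method succeeds on its own at every fixed depth of an equal-width network. The results are asymptotic. Our constants are far too large to cover the widths tested in [14], and we report no experiments.

**Table 1.** Hard-label sign recovery for one layer of an equal-width network. The statistical methods can reuse dual points from signature recovery.

| Method | Boundary data | Guarantee |
|---|---|---|
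| Hard-label *SOE* [2] | one transition point | exact, first layer only |
| *Future Toggle* [3] | $10^2$–$10^3$ dual points per neuron, walks | heuristic |
| Cosine method [8] | about 50 dual points per neuron | heuristic |
| *eSOE+Alignment* [14] | 200 dual points per neuron, walks | conditional on votes and rank |
| *Collision SOE* | one transition point, $n-1$ binary searches | exact, Gaussian prefix, $K\le K^*-O(1)$ |

**Related Work on Collisions.** Preimages and collisions of ReLU layers are described in [5, 10]. Lei *et al.* [9] invert expanding random networks one layer at a time by linear programming. The expansion that makes a Gaussian layer injective is studied in [13, 18]. Equal widths are a borderline case, since the active part of each layer is a nearly square matrix. We know of no earlier depth threshold for collisions in this case.

## 2 Preliminaries

For $I\subseteq[n]=\{1,\dots,n\}$, we write $v_I$ for the restriction of a vector and $\mathbb R^I$ for the coordinate subspace. Norms are Euclidean or operator norms, logarithms are natural, and $\sigma$ is the ReLU function.

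### 2.1 Notations and Definitions

The target layer is layer $K+1$. The layers before it form the *prefix*.

**Definition 1 (Gaussian prefix).** Let $n\le d\le\omega n$ for a constant $\omega$. Let $A^{(1)}\in\mathbb R^{n\times d}$ and $A^{(2)},\dots,A^{(K)}\in\mathbb R^{n\times n}$ have independent $N(0,1)$ entries. Put $h^{(0)}(x)=x$ and
$$y^{(l)}(x)=A^{(l)}h^{(l-1)}(x),\qquad h^{(l)}(x)=\sqrt{2/n}\;\sigma\big(y^{(l)}(x)\big).$$

Up to a positive factor per layer, this is Kaiming normal initialization with zero biases. When a base input $x$ is fixed, we omit it from the notation and write $S_l=\{j:y^{(l)}_j>0\}$.

**Definition 2 (Collision, switched neurons).** An input $x'$ is a *collision* of $x$ if $h^{(K)}(x')=h^{(K)}(x)$. The set of neurons that it *switches* in layer $l$ is
$$T_l=\{j:\ y^{(l)}_j(x)\,y^{(l)}_j(x')\le0\}.$$

A neuron is *critical* when its preactivation is zero, so a neuron that becomes critical counts as switched. A *transition point* is an input at which exactly two classes share the largest logit. A *dual point* is a transition point at which a neuron is critical. The *control space* of a linear neighborhood is the range of the Jacobian $F$ of $h^{(K)}$ on it.

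Throughout, $n$ is large and $K\le n^{1/200}$. Constants $c,C>0$ may change between occurrences. They depend only on $\omega$ and on the radius $R$ of Sect. 5. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-n^c)$. Such bounds survive polynomial union bounds.

### 2.2 Extraction Goal and Assumptions

The goal is to recover the signs of the target layer. We use the attack model of [14].

- **Oracle access.** The attacker obtains the label of any chosen input.
- **Precise computation.** Arithmetic and binary searches are exact, and steps can be taken sufficiently small.
- **Recovered prefix.** The prefix is known up to a positive rescaling of each neuron.
- **Available signatures.** The target layer's weights $\widehat A$ and biases $\widehat b$ are known up to a nonzero scalar per neuron.

Only the prefix is random. The later layers may have biases and may depend on the prefix in any way.

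### 2.3 Probabilistic Tools

Fix a unit input $x$. Unless a layer is entirely inactive, the vectors $y^{(l)}/\|h^{(l-1)}\|$ are independent standard Gaussians. Given all the $y^{(l)}$, the restrictions of $A^{(l)}$ to $(h^{(l-1)})^\perp$ are independent standard Gaussian maps.

Standard concentration bounds [16] and the Dvoretzky–Kiefer–Wolfowitz inequality give the following w.o.p., for all $l\le K$.

- **(T1)** $0.9\le\|h^{(l)}\|\le1.1$, $\ \big||S_l|-n/2\big|\le n^{0.6}$, and $0<|y^{(l)}_j|\le n^{0.1}$ for all $j$.
- **(T2)** For all $t>0$, each of $[-t,0)$ and $(0,t]$ contains at most $tn/2+n^{0.6}$ coordinates of $y^{(l)}$. If $t\le1$, each contains at least $tn/5-n^{0.6}$.
- **(T3)** $\|A^{(1)}\|\le C\sqrt n$, and $\|A^{(l)}\|\le2.1\sqrt n$ for $l\ge2$. Every row with $q$ entries has norm $(1\pm n^{-0.3})\sqrt q$.

A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-2e^{-t^2/2}$ [16]. We also use the following consequence of Gordon's comparison inequality.

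**Convex Gaussian min-max theorem [15].** *Let $U,\Lambda$ be nonempty compact convex sets. Let $\psi$ be continuous, convex in $u$ and concave in $\lambda$. Let $G,g,\gamma$ have independent $N(0,1)$ entries, and put*
$$\Phi=\min_{u\in U}\max_{\lambda\in\Lambda}\ \langle\lambda,Gu\rangle+\psi(u,\lambda),$$
$$\phi=\min_{u\in U}\max_{\lambda\in\Lambda}\ \|u\|\langle g,\lambda\rangle-\|\lambda\|\langle\gamma,u\rangle+\psi(u,\lambda).$$
*Then $\Pr[\Phi>t]\le2\Pr[\phi\ge t]$ for every real $t$.*

## 3 Existing *SOE* Methods in S1 Setting and Their Limitations

**Hard-Label *SOE* [2].** Let $x^*$ be a transition point at which no neuron is critical. Near $h^*=h^{(K)}(x^*)$, the difference of the two tied logits is an affine function of the target layer's input. Its gradient has the form
$$g^*=\widehat A^\top\xi, \tag{1}$$
where $\xi_j=0$ if target neuron $j$ is inactive.

We call $x^*$ *regular* if, in addition, $F^\top g^*\ne0$ and $\xi_j\neq0$ for every active $j$. The condition on $\xi$ is also assumed in [14, Proposition 6]. If the rows of $\widehat A$ are linearly independent, the direction of $g^*$ reveals the active neurons, and hence the signs.

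*Limitation.* The normal at $x^*$ reveals only the direction of $F^\top g^*$. The control space lies in $\mathbb R^{S_K}$, so about half of the coordinates of $g^*$ are invisible.

***eSOE+Alignment* [14].** This method stacks the equations of several transition points that share $\xi$. It then sets $\xi_j=0$ for neurons that are confidently voted inactive.

*Limitation.* The stacked rank is at most the dimension of the sum of the control spaces. Any shortfall must be covered by votes, and one wrong elimination invalidates the system.

## 4 Hard-Label Sign Recovery via Prefix Collisions

### 4.1 Inverting One Layer

We first explain the exponent $4/3$ informally. Prescribing the output of a layer imposes about $n/2$ equations on about $n/2$ active inputs, which leaves no room. We gain room by also using the $\Theta(\epsilon n)$ inactive neurons of the previous layer that are closest to zero.

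With that many spare variables, an output change of relative size $\rho'$ costs an input change of order $\rho'/\sqrt\epsilon$. Lifting the spare neurons to zero costs a further $\epsilon^{3/2}$. The total cost $\rho$ is smallest when the two terms balance, and then $\rho'\approx\rho^{4/3}$.

Accordingly, define
$$\epsilon_1=10^{-4},\qquad\epsilon_l=\epsilon_{l-1}^{4/3}/10,\qquad\text{so that}\qquad\epsilon_l=10^{3-7(4/3)^{l-1}}.$$
In this section we assume $K\le K^*-C$, with $C$ large enough that $\epsilon_K\ge n^{-1/4}$.

Fix a unit input $x$ and a neuron $i$ of layer $K$. Condition on $y^{(1)},\dots,y^{(K)}$ satisfying (T1) and (T2). Put
$$I_l=\{j:y^{(l)}_j\ge-\epsilon_l\},\qquad J_l=\{j:y^{(l)}_j\ge-\epsilon_l/2\},$$
and add $i$ to both $I_K$ and $J_K$.

A *request for layer* $l\ge1$ is a vector $\tilde h\ge0$ supported on $J_l$ with $\|\tilde h-h^{(l)}\|\le\epsilon_l^{3/2}$. A request for layer $0$ is an input within distance $1/10$ of $x$.

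**Proposition 1 (One-layer inversion).** *Let $\tilde h$ be a request for layer $l\ge1$ that is conditionally independent of $A^{(l)}$. Then w.o.p. there is a request $\tilde h'$ for layer $l-1$ such that*
$$(A^{(l)}\tilde h')_j=\sqrt{n/2}\;\tilde h_j\quad(j\in I_l),\qquad(A^{(l)}\tilde h')_j\le0\quad(j\notin I_l). \tag{2}$$

*Proof.* Write $h=h^{(l-1)}$, $I=I_l$ and $t=\sqrt{n/2}\,\tilde h-y^{(l)}$. Let $U$ be the compact convex set of all $u\perp h$ for which $h+u$ is a request. Its elements have norm at most $\rho$, where $\rho=\epsilon_{l-1}^{3/2}$ if $l\ge2$ and $\rho=1/10$ if $l=1$. For $\tilde h'=h+u$, Eq. (2) says that $A^{(l)}u$ lies in
$$Q=\{v:\ v_j=t_j\text{ for }j\in I,\quad v_j\le t_j\text{ for }j\notin I\}.$$

Outside $I$ we have $t_j=|y^{(l)}_j|$. By (T1) and (T2), $|I|\le n/2+\epsilon_ln$ and $\|y^{(l)}_{I\setminus S_l}\|^2\le0.6\,n\epsilon_l^3+n^{0.2}\le n\epsilon_l^3$. Hence $\|t_I\|^2\le(1+2^{-1/2})^2n\epsilon_l^3\le3n\epsilon_l^3$.

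*Reduction.* Let $\Lambda=\{\lambda:\|\lambda\|\le1,\ \lambda_j\ge0\text{ for }j\notin I\}$ and $\psi=-\langle\lambda,t\rangle$. Then $\max_{\lambda\in\Lambda}\langle\lambda,v-t\rangle=\operatorname{dist}(v,Q)$. So $\Phi$ has the law of $\min_{u\in U}\operatorname{dist}(A^{(l)}u,Q)$, and the min-max theorem gives $\Pr[\Phi>0]\le2\Pr[\phi>0]$. It therefore suffices to find, w.o.p., a vector $u\in U$ with
$$\operatorname{dist}(\kappa g,Q)\le\langle\gamma,u\rangle,\qquad\kappa=\|u\|. \tag{3}$$
We will choose $u$ as a function of $\gamma$ alone.

*The left side of (3).* For a standard normal $Z$, (T2) gives
$$\mathbb E\big[Z^2\,\#\{j:0<\pm y_j\le\rho|Z|\}\big]\le\rho n+n^{0.6} \tag{4}$$
for either sign and for the preactivations $y$ of any layer. Moreover,
$$\operatorname{dist}(\kappa g,Q)^2/\kappa^2=\|g_I-t_I/\kappa\|^2+\sum_{j\notin I}\sigma(g_j-t_j/\kappa)^2 .$$
The mean of the last sum is bounded by (4). The whole expression is the square of a 1-Lipschitz function of $g$, and its mean is $O(n)$ for the values of $\kappa$ used below. Gaussian concentration gives, w.o.p.,
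$$\operatorname{dist}(\kappa g,Q)^2/\kappa^2\le n/2+\epsilon_ln+3n\epsilon_l^3/\kappa^2+\rho n+O(n^{0.6}). \tag{5}$$

*The case $l=1$.* Let $u$ be the projection of $\gamma$ onto $x^\perp$, scaled to length $1/10$. Then w.o.p. $\langle\gamma,u\rangle^2/\kappa^2\ge0.9n$. The bound (5) is at most $0.7n$, so (3) holds.

*The case $l\ge2$.* Write $\epsilon=\epsilon_{l-1}$. Then $\rho\le\epsilon/100$, $\epsilon_l\le\epsilon/200$ and $\epsilon_l^3=\epsilon^4/1000$. Define
$$w_j=\begin{cases}\gamma_j\,\mathbf 1\{\rho|\gamma_j|\le y^{(l-1)}_j\},&j\in S_{l-1},\\ \sigma(\gamma_j),&j\in J_{l-1}\setminus S_{l-1},\\0,&\text{otherwise.}\end{cases}$$
Put $N=\|w\|^2=\langle\gamma,w\rangle$. By (T2), the second case covers at least $\epsilon n/10-n^{0.6}$ indices, each contributing $1/2$ to $\mathbb EN$. The loss from truncation in the first case is bounded by (4). Bernstein's inequality gives, w.o.p.,
$$n/2+\epsilon n/20-\rho n-O(n^{0.6})\le N\le n.$$

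Let $\mu=\langle w,h\rangle/\|h\|^2$ and $u=\rho(w-\mu h)/\sqrt n$. On the support of $h$, the $w_j$ are independent, symmetric and subgaussian. So w.o.p. $|\mu|\le n^{0.1}$, and also $|\langle\gamma,h\rangle|\le n^{0.1}$.

On $S_{l-1}$ we have $\rho|w_j|/\sqrt n\le h_j/\sqrt2$, and elsewhere $u_j\ge0$. Thus $h+u\ge0$, and $u\in U$. Furthermore $\kappa^2\ge\rho^2/3$, $\langle\gamma,u\rangle>0$, and
$$\langle\gamma,u\rangle^2/\kappa^2\ge N-O(n^{0.2})\ge n/2+0.04\,\epsilon n-O(n^{0.6}).$$
The bound (5) is at most $n/2+0.024\,\epsilon n+O(n^{0.6})$. Since $\epsilon n\ge n^{3/4}$, (3) follows. ∎

### 4.2 Controlling Every Coordinate

A transition point depends on the weights, so a statement about one fixed input does not suffice. We treat all points of a fixed subspace at once. This covers the outcome of a binary search between any two of polynomially many inputs chosen independently of the prefix.

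**Theorem 1 (Full control).** *Let $K\le K^*-C$, and fix a subspace $E\subseteq\mathbb R^d$ of dimension at most three. W.o.p., the following holds for all unit $x^*\in E$ and all $i\in[n]$. If $\tilde h\ge0$ satisfies*
$$\operatorname{supp}\tilde h\subseteq\operatorname{supp}h^{(K)}(x^*)\cup\{i\},\qquad\|\tilde h-h^{(K)}(x^*)\|\le n^{-2},$$
*then some $x'$ with $\|x'-x^*\|\le1/5$ has $h^{(K)}(x')=\tilde h$ and $y^{(K)}_i(x')\ge0$. The attacker can compute a preimage of $\tilde h$ with one linear program and no queries.*

Taking $\tilde h=h^{(K)}(x^*)$ shows that every inactive neuron of layer $K$ is critical at some collision.

*Proof.* Fix an $n^{-3}$-net of the unit sphere of $E$, of polynomial size. Consider a net point $x$ and a neuron $i$. Call $x'$ *admissible* if $\|x'-x\|\le1/10$ and, for every $l$, the vector $y^{(l)}(x')$ is nonnegative on $I_l$ and nonpositive outside $J_l$. The admissible inputs form a convex set on which $h^{(K)}$ is linear.

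Let $h^0=\sigma(h^{(K)}(x)-2n^{-2}\mathbf 1)$. The vectors $h^0$ and $h^0+(4/n)e_j$, for $j\in J_K$, are requests for layer $K$. Apply Proposition 1 to each of them for $l=K,\dots,1$, always choosing the solution $u\in U$ of least norm. The request for layer $l$ then depends only on the $y$'s and on later matrices, as the proposition requires. So w.o.p. all these vectors have admissible preimages, for all $x$ and $i$. By convexity, so does every point of the simplex that they span.

Now let $x$ be the net point nearest to $x^*$. By (T3), the maps $y^{(K)}$ and $h^{(K)}$ have Lipschitz constant at most $C^K\sqrt n\le n$. Hence $\tilde h$ is supported on $J_K$ and lies within $2n^{-2}$ of $h^{(K)}(x)$. Every coordinate of $\tilde h-h^0$ then lies in $[0,4n^{-2}]$. So $\tilde h$ belongs to the simplex, which proves existence.

To compute a preimage, the attacker first rescales the neurons, layer by layer, so that each row with $q$ entries has norm $\sqrt q$. By (T3) and induction on the layer, every rescaled preactivation is $1+o(1)$ times the true one. Let $P_l$ contain the neurons whose rescaled preactivation at $x$ is at least $-0.75\,\epsilon_l$, with $i$ added to $P_K$. Then $J_l\subseteq P_l\subseteq I_l$.

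Replace $\sigma$ in layer $l$ by the projection onto $\mathbb R^{P_l}$. Require the preactivations to be nonnegative on $P_l$ and nonpositive elsewhere, and the output to be $\tilde h$ (in the rescaled coordinates). These constraints are linear in $x'$. Every solution is a true preimage, and the admissible preimage is a solution. ∎

### 4.3 *Collision SOE*

Theorem 1 lets the attacker query the rest of the network at $h^*+\alpha e_i+\beta e_{j}$, for any $i$, any active $j$, and small $\alpha\ge0$ and $|\beta|$. These are exactly the queries of the usual coordinate-wise normal recovery (see [14, Sect. 4.1]). We can therefore run that procedure in the input space of the target layer.

- *Step 1.* Find an active neuron $j_0$ of layer $K$ for which $h^*\pm\beta e_{j_0}$ receive different labels, for small $\beta>0$.
- *Step 2.* For each $i\ne j_0$, take a small $\alpha>0$. Find by binary search the value $\beta_i$ at which the label of $h^*+\alpha e_i+\beta e_{j_0}$ changes. Put $\hat g_i=-\beta_i/\alpha$ and $\hat g_{j_0}=1$.
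- *Step 3.* Solve $\widehat A^\top\hat\xi=\hat g$. Declare target neuron $j$ active if $\hat\xi_j\ne0$, and inactive otherwise. Reverse its signature if this disagrees with the sign of $\widehat A_jh^*+\widehat b_j$.

**Theorem 2 (*Collision SOE*).** *Assume the event of Theorem 1, and let the target layer have linearly independent signatures. From any regular transition point $x^*\in E$, Collision SOE recovers every sign of the target layer. It uses $n-1$ binary searches and at most $2n$ further queries, and solves one linear program per query.*

*Proof.* The prefix is positively homogeneous, so Theorem 1 applies after scaling and provides an input for every query. For small steps, the label of $h^*+v$ is determined by the sign of $\langle g^*,v\rangle$.

The range of $F$ lies in the active coordinates, and $F^\top g^*\ne0$. So Step 1 finds an index with $g^*_{j_0}\ne0$. In Step 2, $\alpha g^*_i+\beta_ig^*_{j_0}=0$, and hence $\hat g=g^*/g^*_{j_0}$. By (1) and linear independence, $\hat\xi=\xi/g^*_{j_0}$. By regularity, its support is the set of active target neurons. ∎

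The same measurement can be made on both facets adjacent to a dual point in $E$. If a target neuron is the only critical one there, the two normals span a plane that contains its complete weight vector. This includes the weights from inactive neurons.

## 5 Rigidity of Collisions in Deep Layers

Fix a unit input $x$ and a constant $R\ge2$. For another input $x'$, put
$$u^{(l)}=h^{(l)}(x')-h^{(l)}(x),\qquad s_l=\sqrt{2/n}\,\big\|(A^{(l)}u^{(l-1)})_{S_l\cup T_l}\big\|.$$
Neurons outside $S_l\cup T_l$ are inactive at both inputs. On (T1)–(T3) we have
$$\|u^{(l)}\|\le s_l,\qquad s_{l+1}\le3\|u^{(l)}\|,\qquad|T_l|\le3ns_l^{2/3}+8n^{0.6}\qquad(l\ge1). \tag{6}$$
For the last bound, suppose $|T_l|\ge8n^{0.6}$. By (T2), at least half of the $j\in T_l$ have $|y_j^{(l)}|\ge|T_l|/(4n)$. A switched preactivation moves by at least $|y_j^{(l)}|$. So $ns_l^2/2\ge|T_l|^3/(32n^2)$, as required.

We show that a collision with few switches must contract very quickly, whereas a deep layer cannot contract quickly. Both proofs use a sign symmetry that goes back to Wendel [17]. For ReLU networks, part (i) below appears in [6], and bounds like part (ii) appear in [7].

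A *pattern* is a sequence $\mathbf S=(S_1,\dots,S_m)$ of nonempty subsets of $[n]$. An input *has* this pattern if, for each $l\le m$, its preactivations are positive on $S_l$ and negative elsewhere. A *flip* replaces each $A^{(l)}$ by $\Sigma_lA^{(l)}\Sigma_{l-1}$, where the $\Sigma_l$ are diagonal sign matrices and $\Sigma_0=\mathrm{Id}$.

**Proposition 2 (Sign symmetry).** *Fix a pattern $\mathbf S$ and a flip-invariant function $f\ge0$ of $A^{(1)},\dots,A^{(m)}$. Then*

*(i) $\mathbb E[f\cdot\mathbf 1\{x\text{ has pattern }\mathbf S\}]=2^{-nm}\,\mathbb Ef$;*

*(ii) $\mathbb E[f\cdot\mathbf 1\{\text{some input has pattern }\mathbf S\}]\le(em)^n2^{-nm}\,\mathbb Ef$.*

*Proof.* Replace $\sigma$ in layer $l$ by the projection onto $\mathbb R^{S_l}$. The preactivations become $nm$ linear forms, and an input has pattern $\mathbf S$ exactly when these forms have the prescribed signs. A flip preserves the law of the weights and multiplies each form by its own sign.

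Almost surely no form vanishes at $x$, so exactly one of the $2^{nm}$ flips gives $x$ the pattern $\mathbf S$. All forms factor through $A^{(1)}$, so they take at most $\sum_{p\le n}\binom{nm}p\le(em)^n$ strict sign vectors. Averaging over flips proves both parts. ∎

### 5.1 Collisions Contract Quickly

Let $\eta(t)=t\log(e/t)$ on $[0,1]$, and $\eta(t)=1$ for $t>1$. This function is nondecreasing and subadditive. Put $\varphi(s)=\eta(s^{2/3})$.

**Proposition 3.** *W.o.p., every collision of $x$ satisfies, for all $1\le m<K$,*
$$s_{m+1}\le C\|u^{(m)}\|\Big(n^{-1/3}+\sum_{l=m}^K\varphi(s_l)\Big)^{1/2}. \tag{7}$$

*Proof.* First treat the $S_l$ as fixed sets with the sizes in (T1), and fix arbitrary sets $T_m,\dots,T_K$. Define subspaces backwards from $W_K=\{0\}$. Let $V_l$ be the projection of $W_l$ onto $\mathbb R^{S_l\setminus T_l}$, and let
$$W_{l-1}=\{u\in\mathbb R^{S_{l-1}\cup T_{l-1}}:\ (A^{(l)}u)_{S_l\setminus T_l}\in V_l\}.$$
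Given the later matrices, $W_{l-1}$ is cut out by $|S_l\setminus T_l|-\dim V_l$ independent Gaussian forms. So almost surely
$$\dim W_{l-1}\le\max\{0,\ \dim W_l+|S_{l-1}|-|S_l|+|T_{l-1}|+|T_l|\}.$$
The differences of the $|S_l|$ telescope. Hence $W_m$ and $W_{m+1}$ have dimension at most $D=2n^{0.6}+2\sum_{l\ge m}|T_l|$.

Let $Y=V_{m+1}\oplus\mathbb R^{T_{m+1}}$, with orthogonal projection $\Pi_Y$. Its dimension is at most $2D$. The forms that define $W_m$ are components of $A^{(m+1)}u$ orthogonal to $Y$. So, given $Y$ and $W_m$, the map $\Pi_YA^{(m+1)}|_{W_m}$ is standard Gaussian. Except with probability $2e^{-t^2/2}$,
$$\big\|\Pi_YA^{(m+1)}|_{W_m}\big\|\le3\sqrt D+t. \tag{8}$$

Take $t^2/2=n^{0.6}+n\sum_{l\ge m}\eta(|T_l|/n)$. We have $\binom nq\le e^{n\eta(q/n)}$, and there are at most $(n+1)^K$ choices of the sizes. So w.o.p. (8) holds for all $m$ and all choices of the $T_l$. This event is flip-invariant. By Proposition 2(i), it also holds w.o.p. when the $S_l$ are the actual active sets of $x$.

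Now take a collision and its switched sets. The vector $u^{(l)}$ is supported on $S_l\cup T_l$, and it equals $\sqrt{2/n}\,A^{(l)}u^{(l-1)}$ on $S_l\setminus T_l$. Since $u^{(K)}=0$, downward induction gives $u^{(l)}\in W_l$. Therefore
$$(A^{(m+1)}u^{(m)})_{S_{m+1}\cup T_{m+1}}=\Pi_YA^{(m+1)}u^{(m)}.$$
Apply (8). By (6), $\eta(|T_l|/n)\le3\varphi(s_l)+Cn^{-0.4}\log n$. Since $Kn^{-0.4}\log n\le n^{-1/3}$, (7) follows. ∎

### 5.2 Deep Layers Cannot Contract Quickly

Inequality (7) gives no contraction while many neurons switch. To exclude that case, we show that the image of a deep prefix is small. The volume computation is the classical one for products of Gaussian matrices [12].

**Proposition 4.** *Fix $a\ge1$. There is $m_0=m_0(a,R,\omega)$ such that w.o.p., for all $m_0\le m<K$ and all $x'$ with $\|x'\|\le R$,*
$$\|u^{(m+1)}\|\le m^{-a}\quad\Longrightarrow\quad\|u^{(m)}\|\le m^{10-a}.$$

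*Proof.* Put $\delta=m^{-a}$ and $\tau=4R^2/\delta^2$. Let $X$ be the ball of radius $R$.

*A small net.* For a pattern $\mathbf S$, let $M_{\mathbf S}$ be the matrix of $h^{(m)}$ with the activation states fixed to $\mathbf S$. Almost surely, all the linear forms in Proposition 2 are nonzero. Approximating by inputs outside their zero sets shows that $h^{(m)}(X)$ is covered by $\{0\}$ and the ellipsoids $M_{\mathbf S}X$, over the patterns that some input has.

By comparing volumes, a $\delta$-separated subset of $MX$ has at most $2^{n/2}\det(\mathrm{Id}+\tau M^\top M)^{1/2}$ points. The determinant is flip-invariant and at least one.

A layer with $r$ active neurons multiplies the squared volume of a fixed $p$-dimensional parallelepiped by a factor of mean $(2/n)^p\,r(r-1)\cdots(r-p+1)$. For $r\sim\mathrm{Bin}(n,1/2)$, this averages to $\prod_{q<p}(1-q/n)\le e^{-p(p-1)/(2n)}$. Expanding the determinant into principal minors gives, for independent uniform sets $S_l$,
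$$\mathbb E\det(\mathrm{Id}+\tau M_{\mathbf S}^\top M_{\mathbf S})\le\sum_{p=0}^n\binom dp\tau^pe^{-mp(p-1)/(2n)}\le2^d\,\tau\exp\Big(\frac{n\log^2\tau}{2m}\Big).$$

By Proposition 2(ii), the largest $\delta$-separated subset of $h^{(m)}(X)$ has expected size at most
$$1+(em)^n\,2^{n/2+d}\,\tau\exp\Big(\frac{n\log^2\tau}{2m}\Big)\le m^{1.5n}\qquad(m\ge m_0).$$
So, except with probability $m^{-n/2}$, the set $h^{(m)}(X)$ has a $\delta$-net of at most $m^{2n}$ points. This net is independent of $A=A^{(m+1)}$.

*The next layer.* Write $h=h^{(m)}(x)$, and let $h'$ be a net point with $\|h'-h\|\ge m^9\delta$. The probability that at least $n/4$ coordinates of $A(h'-h)$ lie in $[-10\delta,10\delta]$ is at most $2^n(10m^{-9})^{n/4}$. For $m\ge m_0$, a union bound shows that w.o.p. this happens for no such net point.

Now suppose $\|u^{(m+1)}\|\le\delta$, and let $h'$ be a net point within $\delta$ of $h^{(m)}(x')$. By (T3), $\|\sigma(Ah')-\sigma(Ah)\|^2\le(n/2)(4\delta)^2$. So at most $0.08n$ coordinates of this difference exceed $10\delta$ in absolute value.

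By (T1) and (T2), at least $n/3$ coordinates of $Ah$ exceed $1/4$, and $1/4>10\delta$. On at least $n/4$ of them, both preactivations are therefore positive and differ by at most $10\delta$. Hence $\|h'-h\|<m^9\delta$, and $\|u^{(m)}\|\le m^{10}\delta$. ∎

### 5.3 The Critical Depth

**Theorem 3 (Doubly exponential law).** *Fix a unit input $x$, a constant $R\ge2$, and $K\le n^{1/200}$. Let $\theta_l$ be the maximum of $|T_l|/n$ over all collisions of $x$ with norm at most $R$. With probability at least $1-1/n$, for every $l\le K$:*

*(a) if $l\le K^*-C$, then $\exp(-C(4/3)^l)\le\theta_l\le C\exp(-c(4/3)^l)$;*

*(b) if $l\ge K^*+C$, then $\theta_l=0$.*

*Proof.* For the lower bound, apply Proposition 1 repeatedly to the first $l$ layers, starting from the request $h^{(l)}(x)$. This gives an input of norm at most $1.1$ that collides with $x$ in layer $l$, and hence in layer $K$. It switches all of $I_l\setminus S_l$, so $\theta_l\ge\epsilon_l/6$.

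For the upper bounds, assume (T1)–(T3), the event of Proposition 3, and the events of Proposition 4 for $a=100,110,120$. Fix a collision of norm at most $R$.

*Polynomial decay.* We claim that $\|u^{(l)}\|\le l^{-120}$ for $m_1\le l\le K$, where $m_1$ is a large constant. This holds for $l=K$. Suppose it holds for all layers after $l$. Three applications of Proposition 4 give
$$\|u^{(l)}\|\le l^{-110},\qquad\|u^{(l-1)}\|\le(l-1)^{-100},\qquad\|u^{(l-2)}\|\le(l-2)^{-90}.$$
By (6), $s_j\le Cj^{-90}$ for all $j\ge l-1$. Since $\varphi(s)\le C\sqrt s$ and $n^{-1/3}\le l^{-44}$, the bracket in (7) for $m=l-1$ is at most $Cl^{-44}$. Hence
$$\|u^{(l)}\|\le s_l\le Cl^{-100}\,l^{-22}\le l^{-120},$$
which completes the downward induction.

*Doubly exponential decay.* By the claim, (6) and (7), there is a constant $m_2$ such that $s_{m+1}\le s_m/8$ for $m\ge m_2$. For these $m$, the sum in (7) is at most $C\varphi(s_m)$. So
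$$s_{m+1}\le C\max\big\{s_m^{4/3}\sqrt{\log(1/s_m)},\ \ n^{-1/6}s_m\big\}.$$
If some $s_m$ is zero, so are all later ones. Otherwise put $\alpha_m=\log(1/s_m)$. After enlarging $m_2$, we have $\alpha_{m_2}\ge31$ and
$$\alpha_{m+1}\ge\min\big\{\tfrac43\alpha_m-\log\alpha_m,\ \ \alpha_m+\tfrac17\log n\big\}\qquad(m\ge m_2). \tag{9}$$

The numbers $b_q=(4/3)^q+3q+30$ satisfy $\frac43b_q-\log b_q\ge b_{q+1}$, because $\log b_q\le q+7$. Since $\alpha_m$ is increasing, induction gives
$$\alpha_{m_2+q}\ge\min\{b_q,\ \tfrac17\log n\}.$$
For $l\le K^*$ we have $(4/3)^l\le\log n$. So this bound and (6) give the upper bound in (a). Layers before $m_2$ are absorbed into the constant.

*No switches.* For $m\ge K^*+m_2$ we have $\alpha_m\ge\frac17\log n$. By (9), each further layer adds at least $\frac1{25}\log n$. Thus $s_l\le n^{-4}$ for $l\ge K^*+C$. A neuron switched in such a layer must have $|y_j^{(l)}(x)|\le n^{-3.5}$. The probability that any prefix neuron has so small a preactivation at $x$ is $O(Kn^{-2.5})$. This proves (b). ∎

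Suppose now that $K\ge K^*+C$. Every neuron of layer $K$ that is inactive at $x$ is then strictly inactive at every bounded collision. All their control spaces lie in $\mathbb R^{S_K}$, so a system stacked over them has rank at most $n/2+n^{0.6}$.

By compactness, the vector $h^{(K)}(x)+\alpha e_i$ also has no preimage of norm at most $R$, for inactive $i$ and small $\alpha>0$. The depth bound in Theorem 1 is therefore optimal up to an additive constant.

## 6 Conclusion

In a Gaussian prefix of width $n$, collisions supply all the equations that *SOE* lacks up to depth $\log_{4/3}\log n-O(1)$. In this range, exact hard-label sign recovery needs one transition point and $n-1$ binary searches per layer. A constant number of layers later, bounded collisions reach no inactive neuron.

The negative result concerns exact collisions of bounded norm at an input chosen independently of the prefix. We leave open whether unbounded collisions, or transition points chosen with knowledge of the prefix, reach greater depths. We also prove nothing about trained prefixes. For those, the linear programs of Sect. 4.2 can be tested without queries, and any solution is a valid preimage.
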